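# Learning the Maximum of a Hölder Function: General Errors, Exponents up to Two, and Soft Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foucart showed that the largest observation, shifted by a constant, is a worst-case optimal estimate of the maximum of a Hölder function, provided that the exponent is at most one and that all observations share the same error bound. This result is extended here in three directions. First, an optimal procedure and its exact error are found for a broad class of error models, including unequal bounds, $\ell_p$-bounds, outliers, and jitter. Second, for exponents in $(1,2]$, the minimal error is enclosed between two bounds with best possible constants. At exponent two, the shifted maximum is exactly optimal for all datasites above a sharp noise threshold. Third, for exponents at most one, the minimal error for any convex monotone functional commuting with the addition of constants is given by an optimal transport formula. For the soft maximum, which links the integral to the maximum, a weighted soft maximum of the data is optimal.

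*Key words and phrases:* Hölder functions, optimal recovery, outliers, jitter, optimal transport.

## 1 Introduction

When is the largest observation, shifted by a constant, the best possible estimate of the maximum $\max[f]$ of an unknown function? An answer was given in [3] in the following situation. Let $\mathcal X$ be a compact metric space, let $\alpha\in(0,1]$, write $\rho(x,x'):=\operatorname{dist}(x,x')^\alpha$, and assume that $f$ belongs to
$$\mathcal H_\alpha:=\{f:\mathcal X\to\mathbb R:\ |f(x)-f(x')|\le\rho(x,x')\text{ for all }x,x'\in\mathcal X\}.$$
The data, called *standard data* below, are
$$y_m=f(x^{(m)})+e_m,\qquad |e_m|\le\varepsilon_m,\qquad m\in[1:M].\tag{1}$$
Set $U:=\min_m\rho(\cdot,x^{(m)})$. If all the $\varepsilon_m$ equal $\varepsilon$, then [3, Theorem 4] states that $\max_m y_m+\max[U]/2$ is worst-case optimal, with error $\varepsilon+\max[U]/2$. For unequal $\varepsilon_m$, that article gives upper and lower bounds that do not match. For jittered datasites, it gives optimality within a factor $9$. It does not determine the minimal global error for other nonlinear quantities or for smoother functions.

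The present article allows data of the more general form
$$\mathbf y=f(\boldsymbol\xi)+\mathbf e,\qquad \boldsymbol\xi\in\mathcal B:=B_1\times\dots\times B_M,\qquad \mathbf e\in\mathcal E,\tag{2}$$
where $f(\boldsymbol\xi):=(f(\xi_m))_m$. The known sets $B_m\subseteq\mathcal X$ are nonempty and closed, and they model jitter. The known set $\mathcal E\subseteq\mathbb R^M$ is nonempty and *shrinkable*, meaning that $(t_me_m)_m\in\mathcal E$ whenever $\mathbf e\in\mathcal E$ and $\mathbf t\in[0,1]^M$. It need not be convex, symmetric, or bounded. The difference set $\mathcal D:=\mathcal E-\mathcal E$ is shrinkable too. Thus, with inequalities and positive parts taken entrywise,
$$\mathbf w\in\mathcal D\ \text{ and }\ \mathbf 0\le\mathbf v\le\mathbf w_+\quad\Longrightarrow\quad\mathbf v\in\mathcal D,\qquad\text{and likewise for }\mathcal E.\tag{3}$$

Exponents $\alpha\in(1,2]$ are also allowed. In that case, $\mathcal X$ is a compact subset of Euclidean $\mathbb R^d$, $\rho(x,x')=|x-x'|^\alpha$, and
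$$\mathcal H_\alpha:=\Big\{f\in C^1(\mathbb R^d):\ |\nabla f(x)-\nabla f(x')|\le\alpha|x-x'|^{\alpha-1}\text{ for all }x,x',\ \ \sup_{\mathbb R^d}f\text{ is attained in }\mathcal X\Big\}.$$
This matches the case $\alpha\le1$, where the formula $\max_{x'\in\mathcal X}(f(x')-|\cdot-x'|^\alpha)$ extends $f$ to a Hölder function on $\mathbb R^d$ whose supremum is attained in $\mathcal X$. The normalization ensures that
$$|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le|x'-x|^\alpha.\tag{4}$$

For a real-valued quantity of interest $\Gamma$, the global worst-case error of a procedure $\Delta:\mathbb R^M\to\mathbb R$ and the minimal such error are
$$\operatorname{gwce}(\Delta):=\sup_{f\in\mathcal H_\alpha,\ \boldsymbol\xi\in\mathcal B,\ \mathbf e\in\mathcal E}|\Gamma(f)-\Delta(f(\boldsymbol\xi)+\mathbf e)|,\qquad E(\Gamma):=\inf_\Delta\operatorname{gwce}(\Delta).$$
Call $f,g\in\mathcal H_\alpha$ *confusable* if they can produce the same data, i.e., if $f(\boldsymbol\xi)-g(\boldsymbol\xi')\in\mathcal D$ for some $\boldsymbol\xi,\boldsymbol\xi'\in\mathcal B$. One has the classical identity
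$$2E(\Gamma)=\sup\{\Gamma(f)-\Gamma(g):\ f,g\text{ confusable}\}.\tag{5}$$
Indeed, "$\ge$" is the triangle inequality, and "$\le$" follows by returning the midpoint of the range of values of $\Gamma$ compatible with $\mathbf y$.

Optimal estimation of the maximum from exact data goes back to [10]; see [5] for univariate functions and [7] for orders of convergence on smooth classes. Linear problems with inexact data are the subject of [8]. Apart from [3], the closest work is [4]. For convex model and error sets, it shows that a supremum of linear functionals has an optimal estimator which is a supremum of affine functionals, one for each linear functional. When there are finitely many, they can be found by convex programming. That work does not provide the closed forms below, and outliers and jitter fall outside its hypotheses. For the soft maximum, also called the log-partition function, [6] gives the order of the minimal error for exact data, up to unspecified constants.

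The results are as follows. Section 2 contains the main one, Theorem 1, which for $\alpha\le1$ determines $E(\max)$ and an optimal procedure under the general model (2). For standard data, it reads
$$E(\max)=\frac h2,\qquad \Delta^{\rm glo}(\mathbf y)=\max_m(y_m-\varepsilon_m)+\frac h2,\qquad h=\max_{x\in\mathcal X}\min_m\big(2\varepsilon_m+\rho(x,x^{(m)})\big).\tag{6}$$
For $\alpha\in(1,2]$, the minimal error is no longer a function of $h$ alone, and it is not computed here for every configuration. Theorem 1 and Proposition 3 give instead the best possible bounds in terms of $h$. For $\alpha=2$, Theorem 4 shows that the theorem of [3] holds verbatim when $\varepsilon\ge\max[U]/8$, and that $1/8$ cannot be lowered. Section 3 treats convex quantities of interest (Theorem 6) and the soft maximum (Theorem 7). It thereby unifies the integral and the maximum, whose global problems are handled separately in [3]. Section 4 optimizes over the datasites.

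## 2 Globally Optimal Solutions for the Maximum

### 2.1 The case of general errors

Let $\mathbf r(x)$ have entries $r_m(x):=\max_{\xi\in B_m}\rho(x,\xi)$, and define
$$h:=\sup\{t\ge0:\ (t\mathbf 1-\mathbf r(x))_+\in\mathcal D\text{ for some }x\in\mathcal X\},\qquad L(\mathbf y):=\inf\{t\in\mathbb R:\ (\mathbf y-t\mathbf 1)_+\in\mathcal E\}.$$
Thus $h$ is the height of the tallest peak that the errors can hide, and $L(\mathbf y)$ is the lowest level above which the data can be attributed to errors. Set $c_\alpha:=1$ for $\alpha\le1$. For $\alpha\in(1,2]$, set
$$\gamma:=\alpha-1,\qquad\theta:=\frac1{1+2^{2/\gamma-1}},\qquad c_\alpha:=2\theta^\gamma.$$
Then $c_\alpha>1/2$ and $c_2=2/3$. The choice of $\theta$ guarantees that
$$2^{\gamma-1}(1-\theta)^\gamma=2\theta^\gamma,\qquad\text{hence}\qquad 2^{\gamma-1}(1-\theta)^\alpha+2\theta^\alpha=c_\alpha.\tag{7}$$

**Theorem 1.** Let $\alpha\in(0,2]$ and let the data be given by (2). If $h=\infty$, then $E(\max)=\infty$. Otherwise, the procedure $\Delta^{\rm glo}(\mathbf y):=L(\mathbf y)+h/2$ satisfies
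$$c_\alpha\frac h2\le E(\max)\le\operatorname{gwce}(\Delta^{\rm glo})\le\frac h2.$$
In particular, for $\alpha\le1$, this procedure is optimal and $E(\max)=h/2$.

For $\alpha\le1$, the lower bound compares a peak with a constant, as is classical for exact data [10, 7]. For $\alpha>1$, it uses the following pair of functions.

**Lemma 2.** Let $\alpha\in(1,2]$, $x\in\mathcal X$, and $R\ge0$. There are $f,g\in\mathcal H_\alpha$, both maximal at $x$, such that $f(z)-g(z)=W_R(|z-x|)$, where
$$W_R(r):=\alpha\int_r^\infty\min\{2^{\gamma-1}\sigma^\gamma,\ 2(R-\sigma)_+^\gamma\}\,d\sigma.$$
Moreover, $W_R(0)=c_\alpha R^\alpha$ and $0\le W_R(r)\le(R^\alpha-r^\alpha)_+$.

*Proof.* Suppose that a function $\phi$ on $[0,\infty)$ satisfies
$$|\phi(r)-\phi(r')|\le|r-r'|^\gamma,\qquad 0\le\phi(r)\le2^{\gamma-1}r^\gamma.\tag{8}$$
Then $F_\phi(z):=-\alpha\int_0^{|z-x|}\phi$ is of class $C^1$ and maximal at $x$. It belongs to $\mathcal H_\alpha$ provided that
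$$\phi(r)^2+\phi(r')^2-2\kappa\phi(r)\phi(r')\le(r^2+r'^2-2\kappa rr')^\gamma$$
for all $r,r'\ge0$ and all cosines $\kappa\in[-1,1]$. The left side is affine in $\kappa$ and the right side is concave, so only $\kappa=\pm1$ need checking. The case $\kappa=1$ is the first condition in (8). The case $\kappa=-1$ follows from $\phi(r)+\phi(r')\le2^{\gamma-1}(r^\gamma+r'^\gamma)\le(r+r')^\gamma$.

Now put $\tau:=\theta R$ and
$$\psi(r):=\min\{2^{\gamma-1}r^\gamma,\ \tau^\gamma+(R-r)_+^\gamma\},\qquad\chi(r):=\big(\tau^\gamma-(R-r)_+^\gamma\big)_+.$$
By (7), the two terms defining $\psi$ agree at $r=R-\tau$. Therefore $\psi-\chi$ equals $2^{\gamma-1}r^\gamma$ for $r\le R-\tau$ and $2(R-r)_+^\gamma$ for $r\ge R-\tau$. This is the integrand in $W_R$. In particular $0\le\chi\le\psi$, and both functions satisfy (8). One takes $f:=W_R(0)+F_\psi$ and $g:=F_\chi$.

Finally, $W_R(0)=2^{\gamma-1}(R-\tau)^\alpha+2\tau^\alpha=c_\alpha R^\alpha$ by (7). The bound on $W_R(r)$ holds because the integrand is at most $\sigma^\gamma$ and vanishes for $\sigma\ge R$. ∎

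*Proof of Theorem 1.* For the lower bound, let $t\ge0$ and $x\in\mathcal X$ satisfy $(t\mathbf 1-\mathbf r(x))_+\in\mathcal D$. There are $f,g\in\mathcal H_\alpha$ with
$$\max[f]-\max[g]=c_\alpha t,\qquad0\le f-g\le(t-\rho(x,\cdot))_+.$$
Indeed, take $f=(t-\rho(x,\cdot))_+$ and $g=0$ if $\alpha\le1$, and use Lemma 2 with $R^\alpha=t$ otherwise. Choose $\xi_m\in B_m$ with $\rho(x,\xi_m)=r_m(x)$. By (3), $f(\boldsymbol\xi)-g(\boldsymbol\xi)\in\mathcal D$, so (5) gives $2E(\max)\ge c_\alpha t$. It remains to take the supremum over $t$.

For the upper bound, let $\mathbf y=f(\boldsymbol\xi)+\mathbf e$ be as in (2). It suffices to show that
$$L(\mathbf y)\le\max[f]\le L(\mathbf y)+h.$$
The first inequality follows from $\mathbf y-\max[f]\mathbf 1\le\mathbf e$ and (3). For the second, let $x^*\in\mathcal X$ maximize $f$. One has $f\ge\max[f]-\rho(x^*,\cdot)$, by definition if $\alpha\le1$, and by (4) and $\nabla f(x^*)=0$ otherwise. If $t$ is such that $\mathbf e':=(\mathbf y-t\mathbf 1)_+\in\mathcal E$, then
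$$\max[f]-t-r_m(x^*)\le f(\xi_m)-t=y_m-t-e_m\le e'_m-e_m\qquad\text{for all }m.$$
By (3), $((\max[f]-t)\mathbf 1-\mathbf r(x^*))_+\in\mathcal D$, so $\max[f]-t\le h$, as required. Note that $L$ is finite on all of $\mathbb R^M$, since it is finite at $\mathbf 0$, is monotone, and commutes with the addition of constants. ∎

The quantities $h$ and $L$ are explicit in the usual error models. Each procedure below is exactly optimal when $\alpha\le1$.

- **Unequal bounds.** If $\mathcal E=\prod_m[-\varepsilon_m,\varepsilon_m]$, then $L(\mathbf y)=\max_m(y_m-\varepsilon_m)$ and $h=\max_x\min_m(2\varepsilon_m+r_m(x))$. This proves (6). For example, take $\mathcal X=[0,1]$, $\alpha=1$, datasites $0,1$, and error bounds $0,1/2$. Then $E(\max)=1/2$, whereas [3, Theorem 5] only locates it in $[3/8,5/8]$.
- **Jitter.** With a common bound $\varepsilon$, the procedure is $\max_my_m+\frac12\max_x\min_mr_m(x)$. So adjusting the additive constant replaces the factor $9$ of [3] by $1$, with no separation assumption on the $B_m$.
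- **Outliers.** Suppose that $|e_m|\le\varepsilon_m$ may fail arbitrarily for at most $n$ unknown indices, where $2n<M$. Then $\mathcal D$ consists of the vectors with $|v_m|\le2\varepsilon_m$ for all but at most $2n$ indices. Hence $L(\mathbf y)$ is the $(n+1)$st largest of the numbers $y_m-\varepsilon_m$, and $h$ is the maximum over $x$ of the $(2n+1)$st smallest of the numbers $2\varepsilon_m+r_m(x)$.
- **$\ell_p$-bounds.** If $\mathcal E=\{\|\mathbf e\|_p\le\eta\}$ with $1\le p<\infty$ and $\eta>0$, then $L(\mathbf y)$ and $h$ are the solutions of
$$\sum_m(y_m-L)_+^p=\eta^p,\qquad\min_{x\in\mathcal X}\sum_m(h-r_m(x))_+^p=(2\eta)^p.$$

The range $\alpha\le2$ cannot be enlarged. A Hölder condition on derivatives of order two or more is satisfied by $-t|\cdot-x|^2$ for every $t>0$. So, for standard data, a shifted maximum has infinite error as soon as some $x\in\mathcal X$ is not a datasite. The constants cannot be improved either.

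**Proposition 3.** For every $\alpha\in(1,2]$, both constants in $c_\alpha h/2\le E(\max)\le h/2$ are best possible, already for exact standard data and $d=1$.

*Proof.* Take first $\mathcal X=[0,1]$ with the single datasite $0$, so that $h=1$. The functions $f(x)=1-(1-x)_+^\alpha$ and $g=0$ are confusable, whence $E(\max)=h/2$.

Take next $\mathcal X=[-1,1]$ with datasites $\pm1,\pm(1-\delta)$, where $0<\delta<1/2$, so that $h=(1-\delta)^\alpha$. Let $f,g$ be confusable and put $q:=f-g$. By Rolle's theorem, $q'$ vanishes within distance $\delta$ of each of $\pm1$. Thus $|q'(\pm1)|\le2\alpha\delta^\gamma\le4\delta^\gamma$, and (4) gives
$$q(\pm(1-t))\le2t^\alpha+4\delta^\gamma t,\qquad t\ge0.\tag{9}$$
Let $x^*\in\mathcal X$ maximize $f$. Put $a:=1-x^*$, $b:=1+x^*$, $z_+:=1-\theta a$, and $z_-:=-1+\theta b$. Since $a+b=2$, $z_+=x^*+(1-\theta)a$, and $z_-=x^*-(1-\theta)b$, one has
$$\begin{aligned}f(x^*)-\frac b2f(z_+)-\frac a2f(z_-)&=\frac{ab(1-\theta)}2\int_0^1\big[f'(x^*-\sigma(1-\theta)b)-f'(x^*+\sigma(1-\theta)a)\big]d\sigma\\&\le ab\,2^{\gamma-1}(1-\theta)^\alpha.\end{aligned}$$
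Moreover, $f(z_\pm)\le\max[g]+q(z_\pm)$, so (9) yields
$$\frac b2f(z_+)+\frac a2f(z_-)\le\max[g]+ab\big(\theta^\alpha(a^\gamma+b^\gamma)+4\theta\delta^\gamma\big).$$
Add these inequalities and use $ab\le1$, $a^\gamma+b^\gamma\le2$, and (7). This gives $\max[f]-\max[g]\le c_\alpha+4\delta^\gamma$. By (5), $2E(\max)/h\le(c_\alpha+4\delta^\gamma)/(1-\delta)^\alpha$, which tends to $c_\alpha$ as $\delta\to0$. ∎

### 2.2 The case of Lipschitz gradients

In the last example, close datasites reveal derivatives, which $\Delta^{\rm glo}$ ignores. Observation errors destroy this information. For $\alpha=2$, one can say exactly how large they must be.

**Theorem 4.** Let $\alpha=2$ and let the data be standard. Put $\varepsilon_*:=\min_m\varepsilon_m$ and $R:=\sqrt{h-2\varepsilon_*}$. Then
$$\frac h2-\frac16\big(R-\sqrt{8\varepsilon_*}\big)_+^2\le E(\max)\le\operatorname{gwce}(\Delta^{\rm glo})=\frac h2.$$
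In particular, if all the $\varepsilon_m$ equal some $\varepsilon\ge\max[U]/8$, then $\max_my_m+\max[U]/2$ is optimal, with error $\varepsilon+\max[U]/2$. Conversely, for every common bound $\varepsilon\in(0,1/8)$, there is a univariate configuration with $\max[U]=1$ for which the lower bound is an equality, so that $\Delta^{\rm glo}$ is not optimal.

*Proof.* Theorem 1 gives $\operatorname{gwce}(\Delta^{\rm glo})\le h/2$, and $f=0$, $e_m=\varepsilon_m$ gives equality.

For the lower bound, let $x$ attain the maximum defining $h$ in (6). Then
$$2\varepsilon_m\ge2\varepsilon_*+(R^2-|x-x^{(m)}|^2)_+\qquad\text{for all }m.\tag{10}$$
Put $s:=\min\{R/2,\sqrt{2\varepsilon_*}\}$ and apply Lemma 2 at $x$ with radius $R+s$, writing $W:=W_{R+s}$. Since $2s\le R$, one has $W(R)=2s^2$. Add the constant $2\varepsilon_*-2s^2$ to $f$. At distance $r$ from $x$, the difference $f-g$ is now $2\varepsilon_*+W(r)-W(R)$, and
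$$-2\varepsilon_*\le2\varepsilon_*-2s^2\le2\varepsilon_*+W(r)-W(R)\le2\varepsilon_*+(R^2-r^2)_+.$$
The last inequality uses $0\le-W'(r)\le2r$. By (10), $f$ and $g$ are confusable. Therefore
$$2E(\max)\ge2\varepsilon_*-2s^2+\frac23(R+s)^2=h-\frac13(R-2s)^2,$$
which is the announced bound. For a common $\varepsilon$, one has $R^2=\max[U]$, and the particular case follows.

For the converse, put $s:=\sqrt{2\varepsilon}<1/2$. Take $\mathcal X=[-1-s,1+s]$ with datasites $\pm1,\pm(1+s)$, so that $R=1$ and $h=1+2\varepsilon$. Let $f,g$ be confusable and put $q:=f-g$. By symmetry, assume that $f$ has a maximizer $x^*\in[0,1+s]$. By (4),
$$-2\varepsilon\le q(1+s)\le2\varepsilon+sq'(1)+2s^2,$$
so $q'(1)\ge-4s$. Let $t:=(1-2s)/3$ and $z:=1-t=2(1+s)/3$. Then $q(z)\le2\varepsilon+4st+2t^2$ and $|x^*-z|\le z$. Consequently,
$$\max[f]-\max[g]\le z^2+q(z)\le(1-t)^2+2\varepsilon+4st+2t^2=h-\frac13(1-2s)^2.$$
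One concludes by (5). ∎

If the gradients are actually observed, the problem again has a closed-form solution for all datasites. The procedure uses the familiar gain guaranteed by one gradient step.

**Theorem 5.** Let $\alpha=2$. Suppose that standard data with a common bound $\varepsilon\ge0$ are supplemented by the exact gradients $p_m=\nabla f(x^{(m)})$. The minimal worst-case error for $\max[f]$ is then $\varepsilon+\max[U]/3$, and it is achieved by
$$\max_m\Big(y_m+\frac14|p_m|^2\Big)+\frac13\max[U].$$

*Proof.* Let $R^2:=\max[U]=U(x)$. Take the pair of Lemma 2 and add $2\varepsilon$ to $f$. Both $W_R$ and $W_R'$ vanish on $[R,\infty)$, so $f$ and $g$ can produce the same data, gradients included. Their maxima differ by $2\varepsilon+2R^2/3$, which proves the lower bound.

For the upper bound, (4) gives $\max[f]\ge f(x^{(m)}+p_m/2)\ge f(x^{(m)})+|p_m|^2/4$ for every $m$. Next, let $x^*\in\mathcal X$ maximize $f$, choose $m$ with $|x^*-x^{(m)}|\le R$, and put $z:=x^{(m)}+(x^*-x^{(m)})/3$. Applying (4) at $x^*$ and at $x^{(m)}$ gives
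$$\max[f]\le f(z)+\frac{4R^2}9\le f(x^{(m)})+\frac{|p_m|R}3+\frac{5R^2}9\le f(x^{(m)})+\frac{|p_m|^2}4+\frac{2R^2}3.$$
Hence $\max[f]-\max_m(y_m+|p_m|^2/4)$ lies in $[-\varepsilon,\varepsilon+2R^2/3]$. ∎

## 3 Globally Optimal Solutions for Other Nonlinear Quantities

Throughout this section, $\alpha\le1$. For standard data, every compatible $f$ lies between the envelopes of [1, 3], namely
$$\ell_{\mathbf y}:=\max_m\big(y_m-\varepsilon_m-\rho(\cdot,x^{(m)})\big),\qquad u_{\mathbf y}:=\min_m\big(y_m+\varepsilon_m+\rho(\cdot,x^{(m)})\big).$$
Two classical results are needed.

- **Sandwich theorem** [2, Chapter 4]. Let $\Psi$ be a continuous convex real function on a Banach space, and let $\Phi\le\Psi$ be a concave real function on a nonempty convex subset $C$. Then some continuous affine function is at least $\Phi$ on $C$ and at most $\Psi$ everywhere.
- **Kantorovich duality** [12, Theorem 1.3]. Let $k$ be continuous and nonnegative on $\mathcal X\times\mathcal X$. For Borel probability measures $\mu,\nu$, let $T_k(\mu,\nu)$ be the minimum of $\int k\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. Then
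$$T_k(\mu,\nu)=\sup_{g\in C(\mathcal X)}\Big(\int g^k\,d\mu-\int g\,d\nu\Big),\qquad g^k(x):=\min_{x'}\big(k(x,x')+g(x')\big).\tag{11}$$

### 3.1 The case of convex quantities of interest

Let $\Gamma:C(\mathcal X)\to\mathbb R$ be convex and monotone, with $\Gamma(f+t)=\Gamma(f)+t$ for constants $t$. Examples include means, maxima over subsets, averages of the top fraction of the values, and soft maxima. For a signed measure $\nu$, put $\Gamma^*(\nu):=\sup_g(\int g\,d\nu-\Gamma(g))$, and let $\mathcal Q:=\{\nu:\Gamma^*(\nu)<\infty\}$. Testing on constants and on nonpositive functions shows that $\mathcal Q$ consists of probability measures. Since $\Gamma$ is $1$-Lipschitz for the uniform norm, it is the supremum of its continuous affine minorants, i.e.,
$$\Gamma(f)=\sup_{\mu\in\mathcal Q}\Big(\int f\,d\mu-\Gamma^*(\mu)\Big).\tag{12}$$
Let $\mathcal K$ be the family of costs
$$k(x,x')=\min_m\big(\rho(x,\xi_m)+v_m+\rho(\xi'_m,x')\big),\qquad\boldsymbol\xi,\boldsymbol\xi'\in\mathcal B,\quad\mathbf v\in\mathcal D,\quad\mathbf v\ge\mathbf 0.$$
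Such a cost forces mass to travel through an observation, where it pays the toll $v_m$.

**Theorem 6.** For $\Gamma$ as above and data (2) with connected sets $B_m$,
$$E(\Gamma)=\frac12\sup_{k\in\mathcal K}\ \sup_{\mu\in\mathcal Q}\ \min_{\nu\in\mathcal Q}\big(T_k(\mu,\nu)+\Gamma^*(\nu)-\Gamma^*(\mu)\big).$$
If this is finite, then $L_\Gamma+E(\Gamma)$ is an optimal procedure, where
$$L_\Gamma(\mathbf y):=\inf_{\mathbf e\in\mathcal E,\ \boldsymbol\xi\in\mathcal B}\Gamma\Big(\max_m\big(y_m-e_m-\rho(\cdot,\xi_m)\big)\Big).$$

*Proof.* Define
$$A:=\sup_{k\in\mathcal K}\ \sup_{g\in C(\mathcal X)}\big(\Gamma(g^k)-\Gamma(g)\big).\tag{13}$$

The first step shows that $A\le2E(\Gamma)$. Fix $k$ and $g$, and put $\tilde g:=\min_{x'}(\rho(\cdot,x')+g(x'))$. Then $\tilde g\in\mathcal H_\alpha$ and $\tilde g\le g$, with equality if $g\in\mathcal H_\alpha$. Moreover,
$$g^k=\min_m\big(\rho(\cdot,\xi_m)+v_m+\tilde g(\xi'_m)\big)\in\mathcal H_\alpha.\tag{14}$$
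Let $f:=\max\{g^k,\tilde g\}\in\mathcal H_\alpha$. For each $m$, there is $\zeta_m\in B_m$ with $0\le f(\xi_m)-\tilde g(\zeta_m)\le v_m$. Indeed, if $f(\xi_m)=\tilde g(\xi_m)$, take $\zeta_m=\xi_m$. Otherwise, the continuous function $\zeta\mapsto f(\xi_m)-\tilde g(\zeta)$ is positive at $\xi_m$ and, by (14), at most $v_m$ at $\xi_m'$, so connectedness provides $\zeta_m$. By (3), $f$ and $\tilde g$ are confusable. Monotonicity and (5) give
$$\Gamma(g^k)-\Gamma(g)\le\Gamma(f)-\Gamma(\tilde g)\le2E(\Gamma).$$

The second step shows that, if $A<\infty$, then $L_\Gamma(\mathbf y)\le\Gamma(f)\le L_\Gamma(\mathbf y)+A$ whenever $\mathbf y=f(\boldsymbol\xi)+\mathbf e$. The first inequality holds because the true pair $(\mathbf e,\boldsymbol\xi)$ produces a minorant of $f$ in the definition of $L_\Gamma$. For an arbitrary pair $(\mathbf e',\boldsymbol\xi')$, the function $g:=\max_m(y_m-e_m'-\rho(\cdot,\xi_m'))\in\mathcal H_\alpha$ satisfies
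$$f(\xi_m)\le g(\xi'_m)+v_m,\qquad\mathbf v:=(\mathbf e'-\mathbf e)_+\in\mathcal D.$$
By (14), $f\le g^k$ for the corresponding cost $k$, so $\Gamma(f)\le\Gamma(g)+A$. This proves the second inequality. As with $L$, the map $L_\Gamma$ is then finite everywhere, and $\operatorname{gwce}(L_\Gamma+A/2)\le A/2$. Thus $A=2E(\Gamma)$ and the stated procedure is optimal.

The last step evaluates $A$. As in [4, Section 2.1], one dualizes separately for each term of the supremum (12). Fix $k$ and $\mu\in\mathcal Q$. The functional $\Phi(g):=\int g^k\,d\mu$ is concave. Put $a_\mu:=\sup_g(\Phi(g)-\Gamma(g))$. By (11), $a_\mu\le T_k(\mu,\nu)+\Gamma^*(\nu)<\infty$ for every $\nu\in\mathcal Q$. The sandwich theorem provides a signed measure $\nu$ and $b\in\mathbb R$ such that
$$\Phi(g)-a_\mu\le\int g\,d\nu-b\le\Gamma(g)\qquad\text{for all }g\in C(\mathcal X).$$
The right inequality gives $\Gamma^*(\nu)\le b$, so $\nu\in\mathcal Q$. The left one gives $T_k(\mu,\nu)\le a_\mu-b$. Therefore $a_\mu=\min_{\nu\in\mathcal Q}(T_k(\mu,\nu)+\Gamma^*(\nu))$. By (12), the inner supremum in (13) equals $\sup_{\mu\in\mathcal Q}(a_\mu-\Gamma^*(\mu))$, which finishes the proof. ∎

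For standard data, only the largest cost, with $v_m=2\varepsilon_m$, matters, and $L_\Gamma(\mathbf y)=\Gamma(\ell_{\mathbf y})$. The integral and the maximum then appear as two extreme cases.

- If $\Gamma(f)=\int f\,d\mu$, then $\mathcal Q=\{\mu\}$. Since $k(x,x')\ge u_{\mathbf 0}(x)+u_{\mathbf 0}(x')$, with equality when $x=x'$, one finds $E(\Gamma)=\int u_{\mathbf 0}\,d\mu$, as in [3, Theorem 3].
- If $\Gamma=\max$, then $\mathcal Q$ contains all probability measures and $\Gamma^*$ vanishes on it. One finds $2E(\Gamma)=\max_x\min_{x'}k(x,x')=h$.

### 3.2 The case of the soft maximum

Given a Borel probability measure $\mu$ and $\beta>0$, consider
$$S_\beta(f):=\frac1\beta\ln\int e^{\beta f}d\mu.$$
It tends to $\int f\,d\mu$ as $\beta\to0$ and, if $\mu$ has full support, to $\max[f]$ as $\beta\to\infty$. At these two ends, a weighted sum and a shifted maximum of the data are optimal. The same phenomenon occurs for every $\beta$. The proof applies the separation argument behind the theorems of Smolyak and Sukharev (see [11]) in exponential coordinates.

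Put $a_m:=\exp\big(\beta(\varepsilon_m+\rho(\cdot,x^{(m)}))\big)$ and, for $\mathbf z\in\mathbb R^M$,
$$P(\mathbf z):=\int\min_m(z_ma_m)\,d\mu,\qquad Q(\mathbf z):=\int\max_m(z_m/a_m)\,d\mu.$$
The function $P$ is concave, $Q$ is convex, and both are continuous and positively homogeneous. Thus
$$\lambda:=\max\{P(\mathbf z):\ \mathbf z\ge\mathbf 0,\ Q(\mathbf z)\le1\}$$
is the value of a convex program in $M$ variables over a compact set.

**Theorem 7.** For standard data, $E(S_\beta)=\dfrac{\ln\lambda}{2\beta}$. There is a nonzero $\mathbf w\ge\mathbf 0$ such that
$$P(\mathbf z)\le\sqrt\lambda\,\langle\mathbf w,\mathbf z\rangle\le\lambda\,Q(\mathbf z)\qquad\text{for all }\mathbf z\ge\mathbf 0,\tag{15}$$
and any such $\mathbf w$ yields the optimal procedure
$$\Delta(\mathbf y)=\frac1\beta\ln\sum_{m=1}^Mw_me^{\beta y_m}.$$

*Proof.* For $\mathbf y\in\mathbb R^M$ and $z_m:=e^{\beta y_m}$, one has $P(\mathbf z)=e^{\beta S_\beta(u_{\mathbf y})}$ and $Q(\mathbf z)=e^{\beta S_\beta(\ell_{\mathbf y})}$. Let $k$ be the cost with $v_m=2\varepsilon_m$. Since $\ell_{\mathbf y}(x^{(m)})\ge y_m-\varepsilon_m$, (14) gives $(\ell_{\mathbf y})^k\ge u_{\mathbf y}$, whether or not $\mathbf y$ is a possible data vector. The first step of the previous proof then yields $e^{2\beta E(S_\beta)}\ge P(\mathbf z)/Q(\mathbf z)$ for all $\mathbf z$ with positive entries. By continuity and homogeneity, $e^{2\beta E(S_\beta)}\ge\lambda$.

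Conversely, $P\le\lambda Q$ on the nonnegative orthant, so the sandwich theorem places an affine function between them. It vanishes at $\mathbf 0$, hence is linear, which gives (15). One has $\mathbf w\ge\mathbf 0$ because $P\ge0$ on the orthant, and $\mathbf w\ne\mathbf 0$ because $P(\mathbf 1)>0$. If $f$ is compatible with $\mathbf y$, then $\ell_{\mathbf y}\le f\le u_{\mathbf y}$, so
$$\frac{\langle\mathbf w,\mathbf z\rangle}{\sqrt\lambda}\le Q(\mathbf z)\le e^{\beta S_\beta(f)}\le P(\mathbf z)\le\sqrt\lambda\,\langle\mathbf w,\mathbf z\rangle.$$
Taking logarithms gives $|S_\beta(f)-\Delta(\mathbf y)|\le(\ln\lambda)/(2\beta)$. ∎

## 4 Minimal Global Worst-Case Errors over the Datasites

The datasites are now free to be chosen. On the cube, the soft maximum admits a fully explicit solution. The lower bound uses Sukharev's volume argument, as adapted in [3, Section 4].

**Theorem 8.** Let $\mathcal X=[-1,1]^d$ carry the $\ell_\infty$-metric and the normalized Lebesgue measure $\mu$. Let $\alpha\le1$ and let the data be standard with a common bound $\varepsilon$. Put $I(b):=\int_0^1\exp\big(b\,(t/M)^{\alpha/d}\big)dt$. For all datasites,
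$$E(S_\beta)\ge\varepsilon+\frac1{2\beta}\ln\frac{I(\beta)}{I(-\beta)}.$$
If $M^{1/d}$ is an integer, equality holds for the centers of the partition of $\mathcal X$ into $M$ equal cubes, with optimal weights $w_m=\sqrt{I(\beta)I(-\beta)}/M$.

*Proof.* A union bound gives $\mu\{U\le t\}\le Mt^{d/\alpha}$. So $U$ stochastically dominates $(T/M)^{\alpha/d}$, where $T$ is uniform on $[0,1]$. Hence $P(\mathbf 1)\ge e^{\beta\varepsilon}I(\beta)$ and $Q(\mathbf 1)\le e^{-\beta\varepsilon}I(-\beta)$, and the lower bound follows from $\lambda\ge P(\mathbf 1)/Q(\mathbf 1)$.

For the regular partition, $\rho(\cdot,x^{(m)})$ has exactly the law of $(T/M)^{\alpha/d}$ on the $m$th cube. Selecting the index $m$ on that cube gives, for $\mathbf z\ge\mathbf 0$,
$$P(\mathbf z)\le\frac{e^{\beta\varepsilon}I(\beta)}M\sum_mz_m,\qquad Q(\mathbf z)\ge\frac{e^{-\beta\varepsilon}I(-\beta)}M\sum_mz_m.$$
Thus $\lambda=e^{2\beta\varepsilon}I(\beta)/I(-\beta)$, and the stated weights satisfy (15). ∎

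This value tends to $\varepsilon+\frac d{d+\alpha}M^{-\alpha/d}$ as $\beta\to0$ and to $\varepsilon+\frac12M^{-\alpha/d}$ as $\beta\to\infty$. These are the values for the integral and for the maximum that follow from [3].

The last result shows that the constant $c_2=2/3$ also governs the best datasites in high dimension. It uses Rogers' theorem [9]: for $d\ge3$, there is a periodic covering of $\mathbb R^d$ by equal balls with density at most $\vartheta_d:=d\ln d+d\ln\ln d+5d$.

**Theorem 9.** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$ with $d\ge3$, and let $\alpha=2$. Let $E_M$ be the infimum of $E(\max)$ over all choices of $M$ datasites, for exact function values. Then
$$\frac13\le\liminf_{M\to\infty}M^{2/d}E_M\le\limsup_{M\to\infty}M^{2/d}E_M\le\frac13\big((d+1)\vartheta_d\big)^{2/d},$$
and the right side tends to $1/3$ as $d\to\infty$. In contrast, for any datasites, every procedure of the form $\max_m(y_m+b_m)$ has error at least $M^{-2/d}/2$.

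*Proof.* Comparing volumes gives $\max[U]\ge M^{-2/d}$, and Theorem 1 gives $E(\max)\ge\max[U]/3$. This proves the lower bound. If $\max_m(y_m+b_m)$ has error $G$, testing on $f=0$ gives $\max_mb_m\le G$. Testing on $-|\cdot-x|^2$, where $x$ maximizes $U$, then gives $G\ge\max[U]-G$. This proves the last assertion.

For the upper bound, let $N:=\lfloor M/(d+1)\rfloor$. Rescale Rogers' covering, retain the balls meeting $\mathcal X$, and project their centers onto $\mathcal X$. This gives at most $N$ points of $\mathcal X$ with covering radius $R\le(1+o(1))(\vartheta_d/N)^{1/d}$ as $M\to\infty$. For each such point $x$, choose a basis $v_1,\dots,v_d$ with $x+v_j\in\mathcal X$, and add the datasites $x+\delta v_j$, where $0<\delta<1$. By (4), difference quotients determine $\nabla f(x)$ up to $O(\delta)$, uniformly over $f\in\mathcal H_2$. Moreover, $|\nabla f|\le4$ on $\mathcal X$, because $\nabla f$ vanishes at a point of $\mathcal X$. With these approximate gradients, the procedure of Theorem 5 has error at most $R^2/3+O(\delta)$. Letting $\delta\to0$ gives $E_M\le R^2/3$. ∎
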